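# A Short Proof of Exponential Convergence Time in Symmetric Connectionist Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A connectionist network with symmetric weights always settles when its nodes fire one at a time, but it may take exponentially long to do so. In this paper we give a short proof of this lower bound. We triple the weights of a network and attach a few light nodes that make two moves after every old move. Two new nodes suffice if the firing order may be chosen. With four, only one node is able to fire at each step, so the bound holds for every firing order.

## 1 Connectionist Networks

In the Hopfield model [Hop82], a network computes by letting unstable nodes change state until none is left. Kasif, Banerjee, Delcher and Sullivan [KBDS93] studied how long this can take. We take their main theorem to be their Proposition 2, which says that the standard sequential algorithm needs exponentially many steps in the worst case. The statement can be read in two ways:

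1. Some order of firing the unstable nodes gives an exponentially long run.
2. The run is exponentially long when the nodes are scanned repeatedly in a fixed order.

The proof in [KBDS93] chooses the order recursively, as in the first reading. The algorithm printed there uses a fixed scan, as in the second. We prove both statements, the second in the stronger form that *every* order is slow.

Several proofs are known. Goles and Martínez [GM89] treated sequential updating, and Haken and Luby [HL88] treated steepest descent. Small constructions for a chosen order appear in [MT10, KCJ20, CJK+26]. The bound for every order follows from the reductions of [PSY90, SY91]. The simplest direct proofs of it that we know, and the closest earlier work, are those of Papp [Pap07] and of Michel and Scott [MS24]. Related constructions with ternary constraints or larger domains are given in [KV26, HHH26].

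Both [Pap07] and [MS24] attach a heavy controller to a smaller network. The controller must wait for that network to finish, detect that it has done so, and make it run again. We run the smaller network only once and insert new moves between its moves. Nothing has to be detected or restarted, and the proof only examines the interval between two consecutive old moves.

Section 2 fixes notation. Section 3 proves the bound for a chosen order, and Section 4 independently proves it for every order. In Section 5 we deduce that a unit change in one weight can force exponentially many moves. In Section 6 we also shorten the proof of the principal positive result of [KBDS93], their Proposition 5. No earlier result is used in any proof. Detailed comparisons and credits follow the proofs.

## 2 The Discrete Hopfield Network and the Sequential Algorithm

A discrete Hopfield network (DHN) has nodes with states $x_i\in\{+1,-1\}$ and weights $w_{ij}=w_{ji}$, where $w_{ii}=0$. All thresholds are zero. We specify a network by its *potential*

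$$\Phi=\sum_{i<j}w_{ij}\,x_i x_j ,$$

and we often use the same letter for a node and its state.

The *margin* of node $i$ is $x_i\sum_j w_{ij}x_j$, the sum of the terms of $\Phi$ that contain $x_i$. A node is *unstable* if its margin is negative, and a state is *stable* if no node is unstable. A *move* negates the state of one node. It is *legal* if that node is unstable, in which case it increases $\Phi$.

The sequential algorithm (Algorithm 1 of [KBDS93]) scans the nodes repeatedly and moves each one that it finds unstable. It halts when a whole scan leaves the cost $-2\Phi$ unchanged. Thus it makes only legal moves and halts only in a stable state.

A *signed sum* is a sum of distinct node variables with coefficients $\pm1$. Both constructions use the following observation. If three signs $\alpha,\beta,\gamma$ start at $+1$ and are negated in cyclic order, then $\alpha-\beta+\gamma$ is negated at every step around the cycle:

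$$
\begin{array}{c|cccccc}
\alpha\,\beta\,\gamma & {+}{+}{+} & {-}{+}{+} & {-}{-}{+} & {-}{-}{-} & {+}{-}{-} & {+}{+}{-}\\ \hline
\alpha-\beta+\gamma & 1 & -1 & 1 & -1 & 1 & -1
\end{array}
\tag{1}
$$

## 3 Exponential Lower Bound for a Chosen Firing Order

We begin with the statement in the sense in which [KBDS93] proves it.

**Proposition 1** *For every $k\ge0$ there is a DHN with $2k+2$ nodes and integer weights of absolute value at most $3^k$ that admits $3^k$ consecutive legal moves from the all-$(+1)$ state.*

**Proof:** We use induction on $k$, maintaining a signed sum $p$ that starts at $1$ and is negated by every move. For $k=0$ take two nodes $p,r$, let $\Phi=-pr$, and move $p$.

Given $\Phi$ and $p$, add two nodes $a,b$ and put

$$\Phi'=3\Phi+2pa+ab .$$

After each old move, move $a$ and then $b$. Before each old move we have $p=a=b$, and the moving node has margin at most $-3+2$. After it moves, $a$ has margin $-2+1$. After $a$ moves, $b$ has margin $-1$. So all the moves are legal, and their number has tripled. By (1), each of them negates $p'=p-a+b$. □

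Letting lighter layers move more often is the plan of [KBDS93] and [MT10]. The saving here comes from attaching each layer to a signed sum, which registers every earlier move. For comparison, the constructions of [KCJ20, CJK+26], which are designed to be sparse, spend four nodes to double the length of the run.

## 4 Exponential Lower Bound for Every Firing Order

In Proposition 1 nothing makes the old nodes wait for $a$ and $b$. To make them wait we use two signed sums that take turns. The two new nodes that follow one sum also hold back the other.

**Proposition 2** *For every $k\ge0$ there is a DHN with $4k+3$ nodes and integer weights of absolute value at most $3^{k+1}$ in which, starting from the all-$(+1)$ state, exactly one node is unstable at each of the first $3^k$ steps. Hence the sequential algorithm makes at least $3^k$ moves, in whatever order it considers the nodes.*

**Proof:** Let $T=3^k$. We construct by induction a network, a sequence of moves of nodes $v_0,v_1,\dots,v_T$, and signed sums $p,q$ on disjoint sets of nodes, such that:

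**(A)** Between any two consecutive moves, the node that has just moved has margin $1$, the node about to move has margin $-1$, and every other node has margin at least $3$.

**(B)** The moves negate $p,q,p,q,\dots$ in turn. Just after the move of $v_0$, all nodes and both sums equal $+1$.

The proposition follows from (A), by starting the run just after the move of $v_0$.

For $k=0$ take three nodes $p,q,r$, the potential $\Phi=3rp-2pq+qr$, and the sequence $p,q$. In the all-$(+1)$ state the margins of $p,q,r$ are $1,-1,4$.

For the inductive step add four nodes $a,b,c,d$, initially $+1$, and put

$$\Phi'=3\Phi+H,\qquad H=-4pa+3ab+2bq+4qc+3cd+2dp .$$

The weights satisfy the stated bound. Insert the pairs $a,b$ and $c,d$ alternately between the old moves, which replaces $T$ by $3T$:

$$v_0,\ a,\ b,\ v_1,\ c,\ d,\ v_2,\ a,\ b,\ v_3,\ \dots,\ v_T .$$

The six signs $p,a,b,q,c,d$ are now negated in cyclic order. By (1), condition (B) holds for

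$$p'=b-c+p,\qquad q'=a-q+d .$$

To check (A), view the six signs as the corners of a hexagon and the six terms of $H$ as the values of its sides. The margin of a new node is the sum of the two sides at its corner. The margin of an old node is three times its old margin, plus or minus the sum of the two sides at $p$ or $q$ if it occurs in that signed sum. The sign is plus when moving the node would negate the signed sum, because its summand then equals the whole sum.

Negating a corner negates the two sides that meet there. Just after the move of $v_0$, only the side from $p$ to $a$ is negative. So there is always exactly one negative side, and it advances one place with each move.

Consider consecutive old moves of nodes $u$ and $v$. Between these moves their old margins are $1$ and $-1$. The magnitudes $4,3,2,4,3,2$ are unchanged by a half turn of the hexagon, so it suffices to treat the case where $u$ negates $p$ and $v$ negates $q$. The margins are then:

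| State | Sides of the hexagon | $u$ | $a$ | $b$ | $v$ |
|---|---|---|---|---|---|
| after $u$ moves | $-4,3,2,4,3,2$ | $3-2=\mathbf{1}$ | $\mathbf{-1}$ | $5$ | $-3+6=3$ |
| after $a$ moves | $4,-3,2,4,3,2$ | $3+6=9$ | $\mathbf{1}$ | $\mathbf{-1}$ | $-3+6=3$ |
| after $b$ moves | $4,3,-2,4,3,2$ | $3+6=9$ | $7$ | $\mathbf{1}$ | $-3+2=\mathbf{-1}$ |

Throughout, $c$ and $d$ have margins $7$ and $5$, and every other old node has margin at least $3\cdot3-6=3$. This proves (A). □

We now compare this argument with the two closest proofs. Papp [Pap07] also adds four variables per level. He follows the run through eight stages, using a table of twenty-five partial derivatives that depend on the level and the current state. He needs a separate estimate for the size of the coefficients, and his linear terms must be removed to obtain zero thresholds. Michel and Scott [MS24] add eight nodes per level, and use five cases for legality and four more for uniqueness. Above, three rows of constants establish legality and uniqueness together.

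The bound is also larger. On $n$ nodes our run has length $\Omega(3^{n/4})$, against order $2^{n/4}$ in [Pap07] and $3^{n/8}$ in [MS24]. The network of [KBDS93] doubles its run with three nodes per layer, and $2^{1/3}<3^{1/4}$. On the other hand, our networks are dense, while those of [MS24] have maximum degree four. We do not recover that refinement, which is not part of the statement in [KBDS93].

Several ingredients have precedents. Michel and Scott also obtain a factor of three from connections with signs $+,-,+$. Runs in which every move gains the same small amount are used in [KCJ20, CJK+26, HHH26]. The sequence of signs on the hexagon is that of the twisted-ring (Johnson) counter of circuit design.

## 5 Locally Perturbed Networks

Section 7 of [KBDS93] asks for stable networks in which a small perturbation forces exponentially many moves. The margins in (A) provide such networks at once.

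**Corollary 3** *For every $k\ge0$ there is a DHN with $4k+3$ nodes, integer weights of $O(k+1)$ bits, and a stable state, such that after one weight is changed by one, every legal sequence from that state to a stable state has at least $3^k$ moves.*

**Proof:** Take the network of Proposition 2 and add one to the weight between $v_0$ and $v_1$. In the all-$(+1)$ state their margins become $2$ and $0$, and the other margins are unchanged. This state is therefore stable. Restoring the weight gives back the network and initial state of Proposition 2. □

The argument needs only a unique first move of minimal gain. Papp's functions have this feature too, so the corollary is not special to our construction.

## 6 Short Paths to a Global Optimum for Positive Weights

Here we use the cut convention of [KBDS93], in which all weights are negated and a state is a bipartition of the node set $V$. A node is unstable exactly when its edges to its own side weigh more than its edges to the other side. The global optima are the maximum cuts. Write $w(v,S)$ for the total weight of the edges from $v$ to a set $S$.

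Proposition 5 of [KBDS93] says that, with positive weights and all $n$ nodes initially on one side, at most $n$ legal moves are needed to reach a global optimum. The following is slightly stronger.

**Proposition 4** *Suppose all weights are nonnegative and all $n$ nodes start on one side. There is a set $R$ of at most $n/2$ nodes such that moving each of them once, in any order, is legal and produces a maximum cut.*

**Proof:** Let $R$ be a smallest set that is one side of a maximum cut. Then $|R|\le n/2$. Removing any node $v$ from $R$ strictly decreases the cut, so $w(v,V\setminus R)>w(v,R)$. If the nodes moved so far form a set $S\subseteq R$, then every $v\in R\setminus S$ satisfies

$$w(v,V\setminus S)\ \ge\ w(v,V\setminus R)\ >\ w(v,R)\ \ge\ w(v,S),$$

and is therefore unstable. □

The idea of moving one side of a maximum cut is from [KBDS93], and the outer inequalities express the familiar submodularity of cuts. Choosing a smallest side removes their argument by contradiction and their treatment of ties.

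## 7 Summary

The exponential lower bound for discrete Hopfield networks follows from one recurrence for each reading of the statement:

1. For a chosen firing order, $\Phi'=3\Phi+2pa+ab$.
2. For every firing order, $\Phi'=3\Phi-4pa+3ab+2bq+4qc+3cd+2dp$.

In both cases the new nodes see the old network only through signed sums that behave like single nodes along the run. This is why the inductive step reduces to checking three moves.
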